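# The Price of Error Feedback in Low-Rank Spectral Optimization: A Tight $(d/r)^2$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Orth-Dion takes orthonormalized rank-$r$ steps and keeps the unused part of the gradient in an error-feedback buffer. Nakamori et al. derive for it the rate $O(\sqrt{L\Delta/T})$ of exact rank-$r$ spectral descent, under spectral assumptions that include a contraction condition on the buffer. We determine what remains without these assumptions. We give the method an exact SVD, so that it has no normalization error and no tracking error. For $d\times d$ parameters and objectives that are smooth in the Ky Fan geometry, its worst-case rate at the best constant step size is $\Theta\big(\tfrac dr\sqrt{L\Delta/T}\big)$ for all $T\ge(d/r)^2$. Error feedback thus multiplies the iteration count by $\Theta((d/r)^2)$. The lower bound holds even when every gradient has a perfectly conditioned leading block, a large spectral gap, and a tail proportional to the step size. It also applies to Dion2, which uses no power iteration. The matching upper bound needs no spectral assumption. Its proof combines an energy identity with a matrix version of the cup game.

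## 1 Introduction

Muon [Jordan et al., 2024] orthonormalizes a matrix before using it as an update, which is expensive when the matrix is sharded. Dion [Ahn et al., 2025a] orthonormalizes only a rank-$r$ approximation and carries the remainder forward by error feedback. Nakamori et al. [2026] observe that Dion's column normalization can inflate the update by a factor $\sqrt r$. Their method, Orth-Dion, uses QR instead. Their Theorem 5.1 bounds its smallest gradient norm by $\sqrt{2L\Delta/T}+O(1/T)$, where $L$ is the smoothness constant and $\Delta$ is the initial suboptimality.

That theorem is conditional. It asks the gradients for a spectral gap, a small tail and a bounded condition number, and it asks the buffer for a contraction property. One might expect these hypotheses to be needed only because a single power step is inaccurate. An exact SVD would then give the same dimension-free rate unconditionally.

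We show that it does not, and we find the exact loss. Error feedback lets many weak directions accumulate until they compete with the strongest one. Orthonormalization then gives each of them a step of full length. The weak directions are served in rotation, and a small amount of curvature makes each of them nearly useless when its turn arrives. The cost is a factor $d/r$ in the rate, and no smooth objective costs more.

**Contributions.** We (i) prove a lower bound of $\Omega((d/r)^2L\Delta/\epsilon^2)$ iterations for every constant step size, on instances whose gradients satisfy the spectral conditions of Nakamori et al.; (ii) prove a matching upper bound from smoothness alone; (iii) show that the lower bound also covers Dion2, and that warm-started power iteration has no unconditional rate at all; and (iv) bound the effect of damping the buffer.

## 2 Background: Orth-Dion with an Exact Subspace

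**Geometry.** Parameters lie in $\mathbb R^{m\times n}$. Let $d=\min\{m,n\}$, let $1\le r\le d$, and let $k=d/r$ be the compression ratio. The Ky Fan $r$-norm and its dual are
$$\|G\|_{\rm KF}=\sum_{i\le r}\sigma_i(G),\qquad \|D\|_{(r)}=\max\{\|D\|_{\rm op},\|D\|_*/r\}.$$

**Assumptions.** The class $\mathcal F(L,\Delta)$ consists of the differentiable $f$ with $f(0)-\inf f\le\Delta$ and
$$\|\nabla f(X)-\nabla f(Y)\|_{\rm KF}\le L\|X-Y\|_{(r)}\quad\text{for all }X,Y.$$
Such functions satisfy Assumption A of Nakamori et al. with $L_r=L$, and their Assumption A′ with a finite constant.

**The algorithm.** Fix a step size $\eta>0$, a feedback coefficient $\beta\in[0,1]$ and a momentum $\mu\in[0,1)$. Write $\alpha=1-\mu$, and take $0^0=1$.

> **Algorithm 1 (exact-subspace Orth-Dion).** Set $X_0=R_0=0$. For $t=0,1,\dots$:
> 1. Set $G_t=\nabla f(X_t)$ and $M_t=G_t+R_t$.
> 2. Let $U_t,V_t$ hold $r$ leading singular vector pairs of $M_t$, with ties broken arbitrarily.
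> 3. Set $D_t=U_tV_t^\top$ and $X_{t+1}=X_t-\eta D_t$.
> 4. Set $R_{t+1}=\beta(M_t-\alpha U_tU_t^\top M_t)$.

Nakamori et al. analyze $\mu=0$, and their theorem takes $\beta=1$. The original Dion has $\beta=1$ and $\mu=0.95$. Both approximate line 2 by a warm-started power step. They set $U_t=\operatorname{orth}(M_tV_{t-1})$ and obtain $V_t$ from $M_t^\top U_t$ by QR (with positive diagonal) or by column normalization. Algorithm 1 is the ideal that this step aims at. In the notation of Nakamori et al., it has dual-norm factor $\nu_t=1$, oracle defect $\delta_t=0$, and zero projector error.

Constants written $c_\mu$ or $C_\mu$ depend only on $\mu$. For Orth-Dion they are absolute.

## 3 The $d/r$ Inefficiency

**Theorem 3.1 (Lower bound).** *Let $T\ge1$, $\eta>0$ and*
$$1\le\Lambda\le\min\{k,\ (1-\beta)^{-1/2},\ \sqrt T\}.$$
*There is $f\in\mathcal F(L,\Delta)$ on which Algorithm 1 satisfies*
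$$\|G_t\|_{\rm KF}=c_\mu\Lambda\sqrt{L\Delta/T}\qquad\text{for all }t<T,$$
*where $c_\mu>0$. At each of these steps, $\sigma_r(M_t)>\sigma_{r+1}(M_t)$ and*
$$\sigma_1(G_t)=\dots=\sigma_r(G_t),\qquad \sigma_{r+1}(G_t)\le\min\Big\{\frac{\sigma_r(G_t)}{500},\ \frac{\Lambda L\eta}{r}\Big\}.\tag{1}$$

The proof is in Appendices A and B. We first describe the idea informally.

**How $d/r$ enters the rate.** Take $r=1$ and diagonal gradients. One *signal* coordinate has gradient $\epsilon$, and $N\approx k$ *tail* coordinates have gradient $\gamma\epsilon$, with $1/N\ll\gamma\ll1$. Without feedback, every step goes to the signal. With feedback, the tail coordinates are served cyclically, each reaching level $\gamma N\epsilon$ in the buffer. The signal reaches that level only once in $\gamma N$ steps. The average decrease per step is therefore about
$$\eta\epsilon\Big(\gamma+\frac1{\gamma N}\Big).$$

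Curvature can remove the first term. Let each tail gradient rise and fall over the cycle, nearly vanishing when its coordinate is served. This requires a change of only about $\gamma\epsilon/N$ per step, so smoothness permits $\gamma\approx NL\eta/\epsilon$. The remaining decrease is
$$\frac{\eta\epsilon}{\gamma N}\approx\frac{\epsilon^2}{LN^2},$$
which does not depend on $\eta$.

The difficulty is that this modulation makes the largest levels nearly equal. The proof must reach the cycle from an empty buffer and show that signal steps never disturb its order.

**Which algorithms are covered.** Along the hard trajectory, $M_t$ is diagonal, its blocks are nonnegative multiples of $I_r$, and one block is strictly largest. For any orthonormal basis of that block, QR and column normalization return the same update. Selecting the $r$ rows of largest $\ell_1$ norm and orthonormalizing them also returns it. Hence Theorem 3.1 applies, with $\beta=1$, to Dion2 with its default selection rule [Ahn et al., 2025b].

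Warm-started power iteration obeys a stronger lower bound, for a simpler reason.

**Proposition 3.2 (Warm starts have no unconditional rate).** *Let $d\ge2r$. Replace line 2 of Algorithm 1 by any finite positive number of warm-started power steps, with either normalization. There is $f\in\mathcal F(L,\Delta)$ such that $\|G_t\|_{\rm KF}\ge\sqrt{L\Delta}/4$ for all $t$. This holds for almost every initial $V_{-1}$, all $\beta$ and $\mu$, and every step-size schedule.*

In this example (Appendix C), the iteration locks onto an invariant subspace. Theorem 3.1 shows what is left after every such tracking failure has been repaired.

## 4 Convergence Theory

### 4.1 Dissipation

The one-step bound of Nakamori et al. charges $2\|R_t\|_{\rm KF}$ at every step. On the instance above, this charge can be far larger than the gradient. We instead treat the residual norm as stored energy. Define
$$a_t=\|M_t\|_{\rm KF},\qquad \rho_t=\|R_t\|_{\rm KF},\qquad h_t=\langle G_t,D_t\rangle+\rho_t-\rho_{t+1}.$$

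**Lemma 4.1 (Dissipation).** *For $f\in\mathcal F(L,\Delta)$, we have $h_t\ge a_t-\rho_{t+1}\ge(1-\beta)a_t\ge0$ and*
$$\sum_{t<T}h_t\le\frac\Delta\eta+\frac{L\eta T}2.$$

At $\beta=1$, a single $h_t$ can be tiny although $G_t$ is large. The next lemma shows that this cannot persist for much more than $k$ steps.

### 4.2 Amortized Residual Control

**Lemma 4.2 (Window bound).** *Let $f\in\mathcal F(L,\Delta)$ and $B=\lceil(60/\alpha)^4k\rceil$. For a window $I=\{s,\dots,s+2B-1\}$, put $H=\alpha^{-1}\big(\sum_{t\in I}h_t+B^2L\eta\big)$. Then*
$$\rho_{s+2B}\le\tfrac12\rho_s+10H,\qquad \sum_{t\in I}\|G_t\|_{\rm KF}\le\sqrt B\,(6\rho_s+140H).$$

The proof compares two estimates. Repeatedly shrinking the top singular values keeps the buffer below a multiple of $\sqrt d$ times the Frobenius norm of a clipped gradient. If little energy is dissipated, however, a persistent gradient must push the buffer above that height. Both lemmas are proved in Appendix D.

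### 4.3 Main Theorem

**Theorem 4.3 (Tight rate).** *For every $\beta\in[0,1]$ and $f\in\mathcal F(L,\Delta)$, Algorithm 1 with $\eta=\sqrt{\Delta/(kLT)}$ satisfies*
$$\min_{t<T}\|G_t\|_{\rm KF}\le C_\mu\min\{k,\sqrt T\}\sqrt{L\Delta/T}.$$
*If $\beta\ge1-k^{-2}$, and in particular if $\beta=1$, then*
$$\inf_{\eta>0}\ \sup_{f\in\mathcal F(L,\Delta)}\ \min_{t<T}\|G_t\|_{\rm KF}=\Theta_\mu\Big(\min\Big\{\frac dr,\sqrt T\Big\}\sqrt{\frac{L\Delta}T}\Big).$$

Equivalently, for $\epsilon<c_\mu\sqrt{L\Delta}$, reaching $\|G_t\|_{\rm KF}\le\epsilon$ takes $\Theta_\mu((d/r)^2L\Delta/\epsilon^2)$ steps in the worst case. The proof is in Appendix E.

## 5 Damped Error Feedback: $\beta<1$

Since $\|G_t\|_{\rm KF}\le a_t+\beta a_{t-1}$, with $a_{-1}=0$, Lemma 4.1 at $\eta=\sqrt{2\Delta/(LT)}$ gives
$$\min_{t<T}\|G_t\|_{\rm KF}\le\frac{1+\beta}{1-\beta}\sqrt{\frac{2L\Delta}T}.$$
Thus a fixed $\beta$ gives Algorithm 1 a dimension-free rate exactly when $\beta<1$. Table 1 collects the bounds.

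*Table 1: Worst-case iteration counts at the best constant step size, in units of $L\Delta/\epsilon^2$, for fixed $\mu$ and small $\epsilon$.*

| Subspace rule | Feedback | Iterations |
|---|---|---|
| Exact SVD | $\beta=0$ | $\Theta(1)$ |
| Exact SVD | $\beta\ge1-k^{-2}$ | $\Theta(k^2)$ |
| Exact SVD | any $\beta$ | $\Omega(\min\{k^2,(1-\beta)^{-1}\})$ and $O(\min\{k^2,(1-\beta)^{-2}\})$ |
| Largest rows (Dion2) | $\beta=1$ | $\Omega(k^2)$ |
| Warm-started power steps, $k\ge2$ | any $\beta$ | unbounded |

## 6 Analysis and Discussion

By (1), the hard gradients satisfy the gap, tail and boundedness assumptions B′, B″ and C′ of Nakamori et al. over the whole horizon. Their contraction factor $(1+\sigma_1/\sigma_r)\sigma_{r+1}/\sigma_r$, if computed from the gradient, is at most $1/250$. We do not impose contraction on the buffer, so the example does not contradict their conditional theorem. It shows that conditions of the form (1) cannot replace that hypothesis in a dimension-free bound. The loss grows at least linearly in the constant hidden in "$\sigma_{r+1}=O(\eta)$", until it reaches $d/r$.

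The loss also outweighs the saving in communication. For square matrices, rank-$r$ factors are about $k$ times cheaper to send than a gradient, but the method may need about $k^2$ times as many steps. Even with a free SVD, its worst-case total communication is of order $k$ times that of sending full gradients and taking rank-$r$ steps without feedback.

## 7 Related Work

**Low-rank spectral optimizers.** The closest work is Nakamori et al. [2026], whose algorithm and geometry we use. Ahn et al. [2025a] compare the power step with an exact SVD experimentally. Dion2 and Dion3 [Ahn et al., 2025b; Amsel et al., 2026] select rows and retain error feedback. Algorithm 1 with $\beta=0$ is the momentum-free Fanion of Kravatskiy et al. [2025]. We know of no earlier tight rate for this family with error feedback. Xie et al. [2025] show that warm-started PowerSGD can fail under a stochastic oracle. Proposition 3.2 is a deterministic example in the same spirit.

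**Error feedback for biased compressors.** The classical analyses [Stich et al., 2018; Karimireddy et al., 2019] use the compressed quantity itself as the step. Berg Thomsen et al. [2025] give tight rates in that setting, and Huang et al. [2022] prove lower bounds against worst-case compressors. Moayedikia [2026] bounds a damped buffer independently of dimension for unnormalized compressed momentum. In Algorithm 1, the step and the amount removed from the buffer have different singular values, so these results do not apply.

For Muon, Gruntkowska et al. [2025] compress momentum differences, and Parshakova et al. [2026] use feedback to repair nonsmooth convergence. Smirnova and Kravatskiy [2026] show that feedback on a sign-compressed polar factor can diverge. These are different recursions.

**Proof techniques.** A Lyapunov function that adds a norm of the momentum to the objective appears in the analysis of Lion [Chen et al., 2024]. Our bound on the buffer adapts the averaging argument for the greedy cup game [Dietz and Sleator, 1987] to singular values. Prescribing values and slopes along a trajectory follows Cartis et al. [2010]. Sun and Ye [2021] find a quadratic penalty for cyclic coordinate descent. There the order is imposed, while here a greedy rule produces it.

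## 8 Conclusion

With exact subspaces and exact orthonormalization, error feedback costs Orth-Dion a factor $\Theta((d/r)^2)$ in worst-case iterations. A dimension-free guarantee at constant step size therefore needs further hypotheses or a change to the method, such as damping the buffer.

**Limitations.** We treat deterministic gradients and constant step sizes, as Nakamori et al. do. The hard instance is nonconvex and depends on $\eta$ and $T$. The constants are not optimized, and the results do not predict typical training behavior. For $k^{-2}\ll1-\beta\ll1$, our upper and lower bounds do not match.

# Appendix

## A The Cyclic Instance

We first work with vectors. The *coordinate method* on a function $F$ starts at $x^0=0$, with one *level* per coordinate, initially zero. At time $t$ it does the following.

1. It adds $\nabla F(x^t)$ to the levels. The results are the levels at time $t$.
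2. It *serves* the coordinate $j$ of largest level, setting $x^{t+1}=x^t-e_j$.
3. It multiplies that level by $\beta\mu$ and all others by $\beta$.

The run is *regular* if, at each $t<T$, all levels are positive and the largest is unique. Write $\operatorname{Lip}(\nabla F)$ for the Lipschitz constant from $\ell_1$ to $\ell_\infty$. We use the staircase
$$S(u)=u-\frac{\sin2\pi u}{2\pi}.$$
It has $0\le S'\le2$ and $|S''|\le2\pi$. At integers, $S(u)=u$ and $S'(u)=0$.

**Lemma A.1.** *There is $C_0\ge1000\alpha^{-4}$, depending only on $\mu$, with the following property. Let $N,T$ be positive integers, and suppose $(1-\beta)N^2\le1$ and $C_0/N\le\gamma\le1/(2C_0)$. Then some function $F(x_*,x_0,\dots,x_{N-1})$ satisfies:*

*(a) $F(0)=0$, $\|\nabla F\|_\infty\le1$ everywhere, and $\operatorname{Lip}(\nabla F)\le C_0\gamma/N$.*

*(b) The run is regular. At $x^t$ for $t<T$, we have $\partial_*F=1$, and the other partial derivatives lie in $(0,4\gamma]$.*

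*(c) $F(x^t)\ge-C_0\big(N+t/(\gamma N)\big)$ for $t<T$.*

*Proof.* The letter $C$ denotes constants that depend only on $\mu$, and $C_0$ is chosen larger than all of them. Put $\omega=2\pi/N$ and $\kappa=1000/(\alpha^4N)$. Then $N\ge1000$ and $\kappa\le\gamma\le1$.

**Step 1 (Tail gradients).** Let $\psi=S$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define a ramp
$$w(u)=\sum_{q\ge1}\alpha\mu^{q-1}\psi(u/N-q).$$
It vanishes for $u\le N$. On $[qN,(q+1)N]$, for $q\ge1$, it increases from $1-\mu^{q-1}$ to $1-\mu^q$. Hence, with $u$ ranging over nonnegative integers,
$$w(u)\le1-\mu^{\lfloor u/N\rfloor},\qquad \sum_{u\ge0}(1-w(u-1))\le3N/\alpha.\tag{2}$$
Since $1-w\ge0$ and $|w''|\le2\pi/N^2$ on $\mathbb R$, Taylor's inequality gives $w'^2\le4\pi(1-w)/N^2\le\omega^2(1-w)$.

Let $\Psi(u)=-\mathrm i(\gamma/\omega)w(u)e^{-\mathrm i\omega u}$ and $b(u)=\Psi(u)-\Psi(u-1)$. Then $|\Psi'|^2=\gamma^2(w^2+w'^2/\omega^2)\le\gamma^2$. Also $w''$ is $CN^{-3}$-Lipschitz. Therefore
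$$|b|\le\gamma,\qquad|b'|\le C\gamma/N,\qquad|b''|\le C\gamma/N^2.\tag{3}$$
For $j\in\mathbb Z$, define
$$W_j(u)=\operatorname{Re}\big(\Psi(u)e^{\mathrm i\omega j}\big)=\frac\gamma\omega w(u)\sin(\omega(j-u)),$$
$$g_j(u)=\kappa+\gamma+\operatorname{Re}\big(b(u)e^{\mathrm i\omega j}\big)=\kappa+\gamma+W_j(u)-W_j(u-1).$$
These are $N$-periodic in $j$, and for integers $u$,
$$\kappa\le g_j(u)\le3\gamma,\qquad|g_j(u)-g_{j+1}(u)|\le\gamma\omega,\qquad g_u(u)\le\kappa+\gamma(1-w(u-1))+\gamma\omega^2.\tag{4}$$

**Step 2 (The objective).** For integers $u\ge0$, let $\zeta(u)=-\sum_{j=0}^{u-1}e^{\mathrm i\omega j}$. Extend $\zeta$ to a piecewise linear $N$-periodic function on $\mathbb R$. It is $1$-Lipschitz, and $|\zeta|\le N/2$.

By rescaling a fixed cutoff, choose a smooth map $\Pi:\mathbb C\to\mathbb C$ that is the identity on $|z|\le N$ and has $|\Pi|\le CN$, $\|D\Pi\|\le C$ and $\|D^2\Pi\|\le C/N$. With sums over $0\le j<N$, put $c=-\sum_jx_j$ and $z=\sum_jx_je^{\mathrm i\omega j}$. Define
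$$F(x)=x_*+\sum_j\big(\kappa+\gamma+\xi(N-j)\big)x_j+\operatorname{Re}\big(b(c)\Pi(z)\big)-\int_0^c\operatorname{Re}\big(b'(u)\zeta(u)\big)\,du.$$
The parameter $\xi\in(0,1/(N^2T)]$ only breaks ties. Differentiating gives
$$\partial_jF=\kappa+\gamma+\xi(N-j)+\operatorname{Re}\big(b(c)D\Pi(z)[e^{\mathrm i\omega j}]\big)-\operatorname{Re}\big(b'(c)(\Pi(z)-\zeta(c))\big).$$
Both $c$ and $z$ are $1$-Lipschitz in $\ell_1$. By (3), $|\partial_jF|\le C\gamma$ and $\operatorname{Lip}(\nabla F)\le C\gamma/N$. This proves (a).

**Step 3 (Induction hypothesis).** The *clock* $c_t=c(x^t)$ counts the tail steps before time $t$. *Round* $q$ is the set of times with $\lfloor c_t/N\rfloor=q$. We prove the following by induction. It is trivial at $t=0$.

> $(\mathrm H_t)$ Before time $t$, tail coordinates were served in the cyclic order $0,1,\dots,N-1,0,\dots$. Each round contains at most $2N$ of the times $0,\dots,t$.

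Assume $(\mathrm H_t)$, with $t<T$. For $s\le t$ we have $z(x^s)=\zeta(c_s)$, so
$$\partial_jF(x^s)=g_j(c_s)+\xi(N-j)\in(0,4\gamma].$$
In particular, all levels are positive.

Write $c=c_t$, and label the tail coordinates by their representatives $j\in\{c,\dots,c+N-1\}$ modulo $N$. Since clock value $u$, coordinate $j$ has been served $\lfloor(j-u)/N\rfloor$ times. Apart from a contribution of $\xi$ that lies in $(0,1/N]$, its level is
$$\ell_j=\sum_{u=0}^cv_u\,\mu^{\lfloor(j-u)/N\rfloor}g_j(u),\qquad v_u=\sum_{s\le t:\ c_s=u}\beta^{t-s}.$$

For a fixed history of served coordinates, tail levels are strictly increasing in $\xi$, and the signal level does not depend on $\xi$. There are finitely many histories of length less than $T$. We can therefore fix $\xi$ in advance so that the signal never ties with a tail coordinate.

For fixed $j$, call $\{0\le u\le c:\lfloor(j-u)/N\rfloor=q\}$ *segment* $q$. A segment meets at most two rounds. If $c_s$ lies in segment $q$, then $t-s\le2N(q+2)\le4N(q+1)$. Let $Q_u$ count the signal steps taken at clock $u$ before time $t$. Since $1-\beta\le N^{-2}$, on segment $q$ we have
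$$1-4(q+1)/N\le v_u\le1+Q_u.\tag{5}$$
Finally, $W_j(u)=0$ when $u\equiv j\pmod N$ and when $u=-1$. Telescoping within each segment gives
$$\sum_{u=0}^c\mu^{\lfloor(j-u)/N\rfloor}\big(W_j(u)-W_j(u-1)\big)=W_j(c).\tag{6}$$

**Step 4 (Signal steps are rare).** Since $(\mathrm H_t)$ implies $(\mathrm H_s)$ for $s\le t$, the bounds in this step also hold at earlier times.

A segment accounts for at most $4N$ time steps. So every tail level is at most $\bar\ell=16\gamma N/\alpha$. The signal is served whenever its level exceeds $\bar\ell$, and $\mu(\bar\ell+1)\le\bar\ell$. Its level therefore never exceeds $\bar\ell+1$.

Next, $\ell_c\ge\gamma N/4$ whenever $t\ge N/2$. If $c<N$, then $t<2N$ and $w$ has not yet started, so $\ell_c\ge\gamma(t+1)\beta^{2N}\ge\gamma N/4$. If $c\ge N$, the values $g_c(u)$ on segment $0$ sum to $N(\kappa+\gamma)$, and $v_u\ge1/2$ there.

Each signal step at a time $s\ge N/2$ thus removes at least $\alpha\gamma N/4$ from the signal level. Over at most $2N$ consecutive steps, at most $\bar\ell+2N$ can be removed. Any such stretch inside $[N/2,t]$ therefore contains at most
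$$\frac{4(\bar\ell+2N)}{\alpha\gamma N}\le Q:=\frac{72}{\alpha^2\gamma}\le\frac N{10}\tag{7}$$
signal steps.

**Step 5 (The order persists).** Let $c\le j\le c+N-2$. We show that coordinate $j$ has a strictly higher level than coordinate $j+1$.

If $j+1<N$, neither has been served and $w$ has not started. Then $\ell_j=\ell_{j+1}$, and the $\xi$ term favors $j$.

Otherwise, write $\ell_j-\ell_{j+1}=\sum_uv_u\Gamma_u$, where
$$\Gamma_u=\mu^{\lfloor(j-u)/N\rfloor}g_j(u)-\mu^{\lfloor(j+1-u)/N\rfloor}g_{j+1}(u).$$
By (6), (2) and $|W_j(c)-W_{j+1}(c)|\le\gamma w(c)$,
$$\sum_u\Gamma_u=(\kappa+\gamma)\big(1-\mu^{\lfloor(j+1)/N\rfloor}\big)+W_j(c)-W_{j+1}(c)\ge\alpha\kappa=\frac{1000}{\alpha^3N}.$$

On segment $q$, we have $\Gamma_u=\mu^q(g_j(u)-g_{j+1}(u))$, except that one value of $u$ may carry the extra term $\alpha\mu^qg_{j+1}(u)\in[0,3\gamma\mu^q]$. By (4), the positive parts of $\Gamma_u$ on the segment sum to at most $10\gamma\mu^q$. Each negative part is at most $\gamma\omega\mu^q$, and negative parts occur only for $u\ge N$. By (7), the counts $Q_u$ with $u\ge N$ sum to at most $2Q$ on the segment. Now (5) gives
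$$\sum_u(v_u-1)\Gamma_u\ge-\sum_{q\ge0}\mu^q\Big(\frac{40\gamma(q+1)}N+2Q\gamma\omega\Big)\ge-\frac{40+288\pi}{\alpha^3N}\ge-\frac{945}{\alpha^3N}.$$
Hence $\ell_j-\ell_{j+1}>1/N$, and the $\xi$ terms cannot reverse the comparison.

So the largest level at time $t$ is unique, and it belongs to the signal or to coordinate $c$. If a round contained $2N+1$ of the times $0,\dots,t+1$, its first $2N$ steps would include at least $N+1$ signal steps. But (7) allows at most $N/2+1+Q\le N$. This proves $(\mathrm H_{t+1})$, and hence (b).

**Step 6 (Total decrease).** A signal step lowers $F$ by exactly $1$. By (7), there are at most $N+Qt/N$ such steps before time $t$. By smoothness, the tail step at clock $u$ lowers $F$ by at most $g_u(u)+1/N+C\gamma/N$. By (2) and (4), tail steps contribute at most $Ct/N+3\gamma N/\alpha$ in total. Since $\gamma\le1$, this proves (c). ∎

## B Proof of Theorem 3.1

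**Lemma B.1 (Lifting to matrices).** *Let $\epsilon>0$ with $\epsilon^2\le L\Delta/18$. Put $p=L\eta/\epsilon$ and $\lambda=\min\{1,p/(8\pi)\}$. Let $F$ be a function of at most $k$ variables with a regular run, $F(0)=0$, $\|\nabla F\|_\infty\le1$ and $\operatorname{Lip}(\nabla F)\le p/4$. Suppose that*
$$F(x^t)+\lambda t\ge-\frac{\Delta}{2\epsilon\eta}\qquad(t<T).\tag{8}$$
*Then, for some $f\in\mathcal F(L,\Delta)$, Algorithm 1 has $G_t=(\epsilon/r)\operatorname{diag}(\nabla F(x^t))\otimes I_r$, padded with zeros, for all $t<T$. The buffer $M_t$ has the same form, with the levels in place of $\nabla F(x^t)$.*

*Proof.* Let $\tilde F(x)=F(x)+\lambda S(-\mathbf 1^\top x)$. Then $\|\nabla\tilde F\|_\infty\le3$ and $\operatorname{Lip}(\nabla\tilde F)\le p/2$. Since $-\mathbf 1^\top x^t=t$, we have $\nabla\tilde F(x^t)=\nabla F(x^t)$ and $\tilde F(x^t)=F(x^t)+\lambda t$.

Let $X_{jj}$ be the consecutive diagonal $r\times r$ blocks of $X$, and set $x_j(X)=\operatorname{tr}(X_{jj})/(r\eta)$. Then $\|x(X)\|_1\le\|X\|_*/(r\eta)\le\|X\|_{(r)}/\eta$. The function $\tilde f(X)=\epsilon\eta\tilde F(x(X))$ has gradient $(\epsilon/r)\operatorname{diag}(\nabla\tilde F)\otimes I_r$. This gradient has Ky Fan norm at most $3\epsilon$ and Lipschitz constant at most $\epsilon p/(2\eta)=L/2$.

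Define $\chi$ by $\chi(0)=0$ and $\chi'(v)=\min\{1,\max\{0,v/\Delta+3/2\}\}$. Then $\inf\chi=-\Delta$, and $\chi'=1$ on $[-\Delta/2,\infty)$. The function $f=\chi\circ\tilde f$ has smoothness constant at most $L/2+9\epsilon^2/\Delta\le L$. Hence $f\in\mathcal F(L,\Delta)$.

Suppose that $x(X_t)=x^t$ and that $R_t$ matches the stored levels, as at $t=0$. By (8), $\chi'(\tilde f(X_t))=1$, so $G_t$ and $M_t$ have the stated form. By regularity, $D_t$ is the identity on the served block and zero elsewhere. The two methods therefore make the same update, and induction completes the proof. ∎

*Proof of Theorem 3.1.* Set
$$C_1=16\pi C_0^2,\qquad C_2=8C_0^2C_1,\qquad c_\mu=\frac1{2\sqrt{C_2}},\qquad\epsilon=c_\mu\Lambda\sqrt{L\Delta/T}.$$
Since $\Lambda^2\le T$, we have $\epsilon^2\le L\Delta/18$. Condition (8) becomes
$$F(x^t)+\lambda t\ge-\frac{2C_2T}{p\Lambda^2}.\tag{9}$$

**Extreme step sizes.** If $p\ge8\pi$ or $p\le C_2/\Lambda^2$, take the one-variable function $F(x)=x$. Then $F(x^t)=-t$. In the first case $\lambda=1$, and in the second $t\le C_2T/(p\Lambda^2)$. So (9) holds, and every $G_t$ has exactly $r$ nonzero singular values, all equal to $\epsilon/r$.

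**Intermediate step sizes.** Otherwise $\Lambda^2>C_2/(8\pi)\ge16$, so $\lfloor\Lambda\rfloor-1\ge\Lambda/2$. Choose
$$N=\min\{\lfloor\Lambda\rfloor-1,\ \lceil C_1/p\rceil\},\qquad\gamma=\frac{\min\{1,pN/C_1\}}{2C_0}.$$
Then $N+1\le k$, $(1-\beta)N^2\le1$, $N\le2C_1/p$ and $C_0\gamma/N\le p/4$. There are two cases.

- If $N\ge C_1/p$, then $C_0/(\gamma N)=2C_0^2/N\le p/(8\pi)=\lambda<1$.
- If $N<C_1/p$, then $N\ge\Lambda/2$ and $C_0/(\gamma N)=2C_0^2C_1/(pN^2)\le C_2/(p\Lambda^2)<1$.

In both cases $\gamma\ge C_0/N$, so Lemma A.1 applies. Part (c) gives
$$F(x^t)+\lambda t\ge-\frac{2C_0C_1}p-\frac{C_2T}{p\Lambda^2},$$
which implies (9) because $T\ge\Lambda^2$.

By Lemma B.1 and Lemma A.1(b), the top $r$ singular values of $G_t$ equal $\epsilon/r$, and the others are at most $4\gamma\epsilon/r$. Since $4\gamma\le\min\{1/500,\,p\Lambda\}$, this gives (1). The strict gap of $M_t$ follows from regularity. ∎

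## C Proof of Proposition 3.2

Let $y_j=\sqrt{L/\Delta}\,\operatorname{tr}(X_{jj})/r$ for the first two diagonal blocks, and set
$$f(X)=\tfrac\Delta2\tanh(y_1)(1+\sin y_2).$$
All second partial derivatives of $\tanh(y_1)(1+\sin y_2)$ are bounded by $2$ in absolute value. The norm comparison in Lemma B.1 therefore gives $f\in\mathcal F(L,\Delta)$. When $y_2=0$, with $u=\tanh y_1$,
$$\nabla f=\frac{\sqrt{L\Delta}}{2r}\operatorname{diag}\big((1-u^2)I_r,\ uI_r,\ 0\big).$$

Initially $u=0$. For almost every $V_{-1}$, its top $r\times r$ block is invertible. In that case $U_0$ and $V_0$ span the first $r$ coordinates.

Inductively, $M_t$ is block diagonal, and its first block is a positive multiple of $I_r$. Every power step therefore stays in that block, and $y_2$ remains zero. The claim follows from $\max\{1-u^2,|u|\}\ge1/2$. ∎

## D Residual Control (Full Proofs)

Write $M_t^\perp=M_t-U_tU_t^\top M_t$ and $M_t^+=\mu M_t+\alpha M_t^\perp$, so that $R_{t+1}=\beta M_t^+$. Singular values with index above $d$ are taken to be zero.

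### D.1 Proof of Lemma 4.1

Since $\|D_t\|_{(r)}=1$, we have $\langle G_t,D_t\rangle=a_t-\langle R_t,D_t\rangle\ge a_t-\rho_t$. Also $\|M_t^+\|_{\rm KF}\le a_t$, so $\rho_{t+1}\le\beta a_t$. This proves the first claim. Smoothness gives
$$f(X_{t+1})+\eta\rho_{t+1}\le f(X_t)+\eta\rho_t-\eta h_t+L\eta^2/2.$$
Sum over $t$ and use $\rho_0=0$. ∎

### D.2 Proof of Lemma 4.2

Let $K=B/k\ge(60/\alpha)^4$, and let $I'=\{s+B,\dots,s+2B-1\}$ be the second half of the window. Put
$$\bar a=\max\{a_t:s+B-1\le t<s+2B\}.$$
Then $\rho_t\le\bar a$ for $s+B\le t\le s+2B$.

**Step 1 (The leading block is nearly flat).** Let $\theta_t=\|M_t^\perp\|_{\rm KF}/r\le\sigma_r(M_t)$, and let $P_t=U_tU_t^\top M_t-\theta_tD_t$. Then $\|P_t\|_{\rm KF}=a_t-r\theta_t$. Since $\|M_t^+\|_{\rm KF}\le\mu a_t+\alpha r\theta_t$,
$$\alpha\|P_t\|_{\rm KF}\le a_t-\|M_t^+\|_{\rm KF}\le h_t.\tag{10}$$
The update rule can be written as
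$$G_t=R_{t+1}-R_t+\frac{\alpha\rho_{t+1}}rD_t+E_t,\tag{11}$$
where
$$E_t=(1-\beta)M_t^++\alpha P_t+\alpha\Big(\theta_t-\frac{\rho_{t+1}}r\Big)D_t.$$
The Ky Fan norms of the first two terms of $E_t$ sum to at most $a_t-\rho_{t+1}\le h_t$. Both $r\theta_t$ and $\rho_{t+1}$ lie in $[a_t-h_t/\alpha,\,a_t]$, so the third term has norm at most $h_t$. Thus $\|E_t\|_{\rm KF}\le2h_t$.

**Step 2 (A clipped reference gradient).** Choose $\tau\in I'$ with $h_\tau+h_{\tau-1}\le\frac2B\sum_Ih_t$, and set
$$Z=G_\tau-P_\tau+\beta\mu P_{\tau-1}=(\theta_\tau D_\tau+M_\tau^\perp)-\beta(\mu\theta_{\tau-1}D_{\tau-1}+M_{\tau-1}^\perp).$$
Each bracket has operator norm at most $\bar a/r$, because its two terms have orthogonal row and column spaces. Gradients change by at most $L\eta$ per step, so (10) gives
$$\|G_t-Z\|_{\rm KF}\le2H/B\qquad(t\in I).\tag{12}$$
Put $y=\sqrt d\,\|Z\|_F$ and $Y=\max\{2\bar a,y\}$. Then $\|Z\|_*\le y$ and $r\|Z\|_{(r)}\le Y$.

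**Step 3 (Cup-game bound).** For integers $j\ge1$, define the norms $\Phi_j(M)=j^{-1}\sum_{i\le jr}\sigma_i(M)$. They are nonincreasing in $j$, and $\Phi_1=\|\cdot\|_{\rm KF}$. Dropping the largest $r$ of $(j+1)r$ numbers cannot raise their mean, so $\Phi_j(M_t^\perp)\le\Phi_{j+1}(M_t)$. Hence
$$\Phi_j(M_{t+1})\le\Phi_j(G_{t+1})+\mu\Phi_j(M_t)+\alpha\Phi_{j+1}(M_t).$$
Let $J_i=1+\operatorname{Bin}(i,\alpha)$. Unrolling the recursion gives
$$a_t\le\mathbb E\,\Phi_{J_{t-s}}(R_s)+\sum_{i=0}^{t-s}\mathbb E\,\Phi_{J_i}(G_{t-i}).$$
We have $\mathbb E[1/J_i]\le1/(\alpha(i+1))$. Jensen's inequality then gives $\mathbb E[J_i^{-3/4}]\le\alpha^{-1}(i+1)^{-3/4}$. Moreover,
$$\Phi_j(R_s)\le\frac{k\rho_s}j,\qquad\Phi_j(Z)\le y\min\Big\{\frac1{\sqrt{jk}},\frac1j\Big\}\le yk^{-1/4}j^{-3/4}.$$
Apply these bounds and (12) for $B\le t-s+1\le2B$. Since $\sum_{i=1}^{2B}i^{-3/4}\le5B^{1/4}$,
$$\bar a\le\frac{\rho_s}{\alpha K}+\frac{5K^{1/4}}\alpha y+4H.\tag{13}$$

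**Step 4 (Reverse bound).** Add $Z-G_t$ to both sides of (11), take the inner product with $rZ$, and sum over $I'$. The left side is $rB\|Z\|_F^2=Ky^2$. The residuals telescope, and $\sum_{I'}\|E_t+Z-G_t\|_{\rm KF}\le4H$. With $z_t=\langle Z,D_t\rangle$, we obtain
$$Ky^2\le2Y\bar a+4YH+\alpha\sum_{I'}\rho_{t+1}z_t.\tag{14}$$

By the definition of $h_t$, we have $\rho_{t+1}-z_t=\rho_t-e_t$, where $e_t=h_t+\langle Z-G_t,D_t\rangle$. Here $\sum_{I'}|e_t|\le3H$. Squaring gives
$$2\rho_{t+1}z_t\le\rho_{t+1}^2-\rho_t^2+z_t^2+2\bar a|e_t|.$$
Since $z_t^2\le r\|Z\|_F^2=y^2/k$, it follows that
$$\sum_{I'}\rho_{t+1}z_t\le\tfrac12\bar a^2+\tfrac12Ky^2+3\bar aH.$$
Substitute this into (14), and use $\alpha\le1$ and $\bar a\le Y/2$:
$$Ky^2\le\tfrac94Y^2+11YH\le\big(\tfrac32Y+4H\big)^2.$$
Since $Y\le2\bar a+y$ and $\sqrt K\ge3$, we conclude that
$$y\le\frac{6\bar a+8H}{\sqrt K}.\tag{15}$$

**Step 5 (Assembly).** Because $\alpha K^{1/4}\ge60$, inequality (15) bounds the middle term of (13) by $\bar a/2+H$. Therefore
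$$\rho_{s+2B}\le\bar a\le\rho_s/2+10H.$$
Finally, $\|Z\|_{\rm KF}\le y/\sqrt k$. By (12) and (15),
$$\sum_I\|G_t\|_{\rm KF}\le\frac{2By}{\sqrt k}+4H\le2\sqrt B\,(6\bar a+8H)+4H\le\sqrt B\,(6\rho_s+140H).\qquad∎$$

## E Proof of Theorem 4.3

**Step 1 (Short horizons).** One exact steepest-descent step of length $\|G_0\|_{\rm KF}/L$ lowers $f$ by at least $\|G_0\|_{\rm KF}^2/(2L)$. Hence $\|G_0\|_{\rm KF}\le\sqrt{2L\Delta}$. This proves the bound with $\sqrt T$ in place of the minimum. If $T<2B$, it also proves the bound with $k$, since $\sqrt{2B}\le C_\mu k$.

**Step 2 (Long horizons).** Let $T\ge2B$, and let $T'\ge T/2$ be the largest multiple of $2B$ not exceeding $T$. Split $\{0,\dots,T'-1\}$ into windows with starting times $s_i$ and quantities $H_i$. Since $\rho_0=0$, the first inequality of Lemma 4.2 gives $\sum_i\rho_{s_i}\le20\sum_iH_i$. The second inequality and Lemma 4.1 then give
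$$\sum_{t<T'}\|G_t\|_{\rm KF}\le260\sqrt B\sum_iH_i\le\frac{260\sqrt B}\alpha\Big(\frac\Delta\eta+BL\eta T'\Big).$$
Dividing by $T'$ yields
$$\min_{t<T}\|G_t\|_{\rm KF}\le C_\mu\sqrt k\,\Big(\frac\Delta{\eta T}+kL\eta\Big).$$
At $\eta=\sqrt{\Delta/(kLT)}$, the right side is $2C_\mu k\sqrt{L\Delta/T}$.

**Step 3 (Tightness).** If $\beta\ge1-k^{-2}$, Theorem 3.1 applies with $\Lambda=\min\{k,\sqrt T\}$ for every $\eta>0$. ∎
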